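\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}
\newtheorem{theorem}{\rm{\textbf{Theorem}}}
\newtheorem{lemma}{\rm{\textbf{Lemma}}}
\newtheorem{definition}{\rm{\textbf{Definition}}}
\newtheorem{proposition}{\rm{\textbf{Proposition}}}
\newtheorem{remarkex}{\rm{\textbf{Remark}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Utility Forces Privacy: The Leakage of Arbitrary Over-the-Air Estimation Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ users who send samples from a $d$-dimensional Gaussian location model over a Gaussian multiple-access channel (MAC) with a common encoder. The uncoded scheme is known to leak about $\frac{d}{2n}$ nats per user. We ask whether another encoder, possibly chosen by a curious processor, can be equally accurate and leak more. With $d$ channel uses, it cannot. At every interior parameter, every scheme with asymptotically minimax error leaks $(1+o(1))\frac{d}{2n}$ nats, and every scheme with error of the optimal order leaks $O(\frac1n)$. The encoder may be nonlinear, randomized and dependent on $n$. One spare channel use destroys both guarantees. For $s\ge d$ channel uses and error of order $n^{-\alpha}$, $0\le\alpha\le1$, we show that the largest possible leakage is $(s-\alpha d+o(1))\frac{\log n}{2n}$.
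\end{abstract}

\section{Introduction}
When many devices transmit at once, a wireless channel adds their signals. Uncoded transmission exploits this, and it is optimal in some Gaussian sensor networks \cite{gastpar}. For the Gaussian location model, Lee, Barnes and \"Ozg\"ur \cite{lee} found the minimax scheme among those with a scale-and-offset encoder. Its error approaches that of the sample mean. Zhan \cite{zhan} observed that this scheme is also private at no extra cost: the mutual information between the channel output and one of the $n$ samples is at most $\frac{d}{2(n-1)}$.

Guarantees of this kind rely on the distribution of the transmitted signals. In \cite{zhan} the signals are Gaussian or binary. Elkordy \emph{et al.} \cite{elkordy} obtain $O(\frac1n)$ bounds for sums of vectors that are uniformly log-concave or have independent coordinates after whitening, with constants that depend on the distribution. Gaussian signals do not maximize the information about one input \cite{rustom}. For an arbitrary encoder, the only bound we know of is the sum capacity divided by $n$, which has order $\frac{\log n}{n}$. The known link between accuracy and information, through Fisher information \cite{barnes}, bounds the leakage from \emph{below}.

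However, the encoder is often supplied by the party who wants the data. In machine learning, a malicious algorithm can hide training data in a model that remains accurate \cite{song}, and a malicious server can design updates whose sum exposes individual samples \cite{fowl}. It is therefore natural to ask whether the free privacy of \cite{zhan} belongs to one particular encoder or to every encoder that estimates well. We have not found this question in the literature.

In this work we answer it. We bound the leakage of any scheme from above by an explicit increasing function of its error, and we construct schemes that attain the leading term. With $d$ channel uses, an error of the optimal order forces leakage $O(\frac1n)$. If the error also has the optimal constant, then the encoder must be asymptotically affine and the leakage must be asymptotic to $\frac d{2n}$. With $d+1$ channel uses, an equally accurate scheme can leak $(1-o(1))\frac{\log n}{2n}$.

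Section II sets up the model. Section III proves the general bound and gives the matching schemes. Section IV determines the exact leakage of asymptotically minimax schemes, and Section V concludes. The lemmas are proved in the appendices.

\section{Problem Formulation}
We use the model of \cite{zhan}, rescaled so that the samples and the channel noise have unit variance. There are $n\ge2$ users with i.i.d.\ samples $U_i\sim p_\theta=\mathcal N(\theta,I_d)$, where $\theta\in\Theta=\{\theta:\|\theta\|\le B\sqrt d\}$. User $i$ sends $X_i=f(U_i)\in\R^s$, and the processor observes
\begin{equation*}
Y=X_1+\dots+X_n+Z,\qquad Z\sim\mathcal N(0,I_s).
\end{equation*}
The common encoder $f$ is any measurable map, and it may use private randomness that is independent across users. It satisfies $\E_\theta\|X_i\|^2\le sP$ for all $\theta\in\Theta$. A scheme is a pair $(f,\hat\theta)$. Its error is $R=\sup_{\theta\in\Theta}\E_\theta\|\hat\theta(Y)-\theta\|^2$ and its leakage at $\theta$ is $I_\theta(Y;U_1)$, in nats. In asymptotic statements $d,s,P,B$ and $\theta$ are fixed, while the scheme may change with $n$.

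\begin{definition}
Let $K=nR/d$ be the ratio of the error to that of the sample mean $\bar U$. A sequence of schemes is \emph{order-optimal} if $K=O(1)$ and \emph{efficient} if $K\to1$.
\end{definition}

Every sequence has $\liminf K\ge1$ by the van Trees inequality \cite{gill}. The uncoded scheme $f(u)=\sqrt{P/(B^2+1)}\,u$ has $s=d$ and $K=1+\frac{B^2+1}{nP}$ \cite{lee}. So for $s\ge d$, efficient means asymptotically minimax.

Write $H_\theta(k)=h(Z+X_1+\dots+X_k)$ for the differential entropy of the output of $k$ users, and put
\begin{equation*}
J_\theta=H_\theta(n)-H_\theta(n-1)=I_\theta(Y;X_1)\ge I_\theta(Y;U_1).
\end{equation*}
Adding an independent vector does not decrease entropy. Also, for independent $W,S,S'$ we have \cite{kv,madiman}
\begin{equation}\label{sub}
h(W+S+S')-h(W+S')\le h(W+S)-h(W).
\end{equation}
Hence $H_\theta$ is nondecreasing and concave, and
\begin{equation}\label{conc}
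H_\theta(k+i)-H_\theta(k)\ge iJ_\theta\qquad(k+i\le n).
\end{equation}
Taking $k=0$ and $i=n$ gives the capacity bound
\begin{equation}\label{cap}
nJ_\theta\le\tfrac s2\log(1+nP).
\end{equation}

\begin{remarkex}
For the two Bernoulli models of \cite{zhan}, $Y$ depends on the samples only through their empirical distribution. Bounding relative entropy by $\chi^2$ then gives leakage at most $(2^d-1)/n$ for every encoder. So the order $\frac1n$ is in question only for the Gaussian model.
\end{remarkex}

\section{Accurate Estimation: Compulsory Mutual Information Privacy}
In this section we show that the largest possible leakage is governed by
\begin{equation*}
L=\frac{s-d}{2}\log n+\frac d2\log K .
\end{equation*}
Up to a constant, $L$ is the sum capacity minus the $\frac d2\log\frac1R$ nats needed to locate $\theta$.

\subsection{A Leakage Bound for All Schemes}
\begin{theorem}\label{thm:bound}
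Suppose $0<r\le\frac14$ and the ball of radius $3r$ around $\theta$ lies in $\Theta$. Then every scheme satisfies
\begin{equation}\label{main1}
I_\theta(Y;U_1)\le\frac{4L+c_0}{n},
\end{equation}
where $c_0=2s\log\big(5040s(1+4sP)\big)+2d\log(5d/r^2)$. Moreover, uniformly over all schemes,
\begin{equation}\label{main2}
I_\theta(Y;U_1)\le\frac{L+O(\log\log n)}{n}.
\end{equation}
In particular, if $s=d$, every order-optimal sequence has leakage $O(\frac1n)$ at every interior $\theta$.
\end{theorem}

\begin{IEEEproof}
The idea is as follows. An accurate scheme must keep the outputs for different parameters apart, and it can gain room by making the mean signal vary quickly with $\theta$. But this requires widely spread signals, and then a fraction of the users already produce enough entropy to fill the room gained. Little is left for the last user to add.

Let $\vartheta=\theta+V$ be a random parameter, where $V$ has a bounded symmetric density and $\|V\|\le r$. Since $h(\vartheta|Y)\le\frac d2\log(2\pi eR/d)$, we have
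\begin{align}
\E H_\vartheta(n)&=h(Y)-I(\vartheta;Y)\notag\\
&\le h(Y)-h(\vartheta)+\tfrac d2\log(2\pi eR/d).\label{budget}
\end{align}
We measure the spread of a random vector $X$ by the matrix
\begin{equation*}
A(X)=\E\frac{DD^T}{1+\|D\|^2}\preceq I,\qquad D=X-X',
\end{equation*}
where $X'$ is an independent copy of $X$. The first lemma is a concentration function estimate in the manner of Esseen and Hal\'asz \cite{esseen,halasz}.

\begin{lemma}\label{lem:lo}
If $X_1,\dots,X_k$ are independent copies of a square integrable $X\in\R^s$, then
\begin{equation*}
h\Big(Z+\sum_{i\le k}X_i\Big)\ge\tfrac12\log\det\big(I+kA(X)\big)-\tfrac s2\log(6s).
\end{equation*}
\end{lemma}

For $\|v\|\le r$, write $\min(p_{\theta+v},p_{\theta-v})=w_vq_v$, where $q_v$ is a probability density. Here $w_v\ge1-\|v\|\ge\frac34$. Let $A_v=A(f(U))$ for $U\sim q_v$. Define
\begin{equation*}
\underline H_v(k)=h(Z+X_1+\dots+X_N\,|\,N),
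\end{equation*}
where $N\sim\Bin(k,w_v)$ and the samples are drawn from $q_v$. The next lemma shows that $A_v$ also limits the mean signal $m(a)=\E_aX_1$. The one after it passes from an average over $\vartheta$ to the single point $\theta$.

\begin{lemma}\label{lem:mean}
For every $\|v\|\le r$, $\Cov(m(\vartheta))\preceq4(1+4sP)A_v$.
\end{lemma}

\begin{lemma}\label{lem:point}
For every integer $1\le j\le n/2$,
\begin{equation*}
j\big(e^{-r^2}J_\theta+\E J_\vartheta\big)\le\E H_\vartheta(n)-\E\underline H_V(n-2j).
\end{equation*}
\end{lemma}

Take $V$ uniform on $[-r/\sqrt d,r/\sqrt d]^d$, so that $h(\vartheta)=\frac d2\log(4r^2/d)$. By Lemma~\ref{lem:mean}, for every $\|v\|\le r$,
\begin{align*}
\Cov(Y)&\preceq(1+nsP)I+n^2\Cov(m(\vartheta))\\
&\preceq4n(1+4sP)(I+nA_v).
\end{align*}
Bounding $h(Y)$ in (\ref{budget}) by the Gaussian entropy gives
\begin{align}
\E H_\vartheta(n)\le{}&\tfrac12\log\det(I+nA_v)+\tfrac d2\log(5R/r^2)\notag\\
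&+\tfrac s2\log\big(70n(1+4sP)\big).\label{upper}
\end{align}
Let $j=\lceil n/3\rceil$ and $N\sim\Bin(n-2j,w_v)$. Since $0\preceq A_v\preceq I$, we have $I+NA_v\succeq\frac{1+N}{1+n}(I+nA_v)$. Also
\begin{equation*}
\E\frac{1+n}{1+N}\le\frac{1+n}{(n-2j+1)w_v}\le12 .
\end{equation*}
Lemma~\ref{lem:lo} and Jensen's inequality therefore give
\begin{equation}\label{lower}
\underline H_v(n-2j)\ge\tfrac12\log\det(I+nA_v)-\tfrac s2\log(72s).
\end{equation}
Subtract (\ref{lower}) from (\ref{upper}), so that the determinants cancel, and average over $v=V$. As $je^{-r^2}\ge n/4$, Lemma~\ref{lem:point} yields
\begin{equation*}
\tfrac n4J_\theta\le\tfrac s2\log\big(5040sn(1+4sP)\big)+\tfrac d2\log(5R/r^2),
\end{equation*}
which gives (\ref{main1}). For (\ref{main2}) we use a smaller neighborhood.

\begin{lemma}\label{lem:near}
Uniformly over all schemes and all $\|v\|\le(\log n)^{-2}$, we have $H_\theta(n)\le H_{\theta+v}(n)+O(1)$.
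\end{lemma}

Apply (\ref{upper}) with $(\log n)^{-2}$ in place of $r$ and with $v=0$. Let $k=\lceil n/\log n\rceil$. By Lemmas~\ref{lem:near} and \ref{lem:lo},
\begin{align*}
H_\theta(n)&\le\tfrac12\log\det(I+nA_0)+L+O(\log\log n)\\
&\le H_\theta(k)+L+O(\log\log n).
\end{align*}
Thus $(n-k)J_\theta\le L+O(\log\log n)$ by (\ref{conc}). Finally, $kJ_\theta=O(1)$ by (\ref{cap}).
\end{IEEEproof}

\subsection{Schemes That Attain the Bound}
We now show that all of the capacity not needed for estimation can be turned into leakage.

\begin{theorem}\label{thm:attack}
Let $s\ge d$ and $1\le K_n\le n$, and suppose $L_n=\frac{s-d}2\log n+\frac d2\log K_n\to\infty$. There are schemes with $K\le K_n+O(\frac1n)$ and
\begin{equation*}
\inf_{\theta\in\Theta}I_\theta(Y;U_1)\ge(1-o(1))\frac{L_n}{n}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
A few users, selected by their own data, send messages that can be read from the sum. We use power sums for this, as in BCH-based codes for random access \cite{bardavid,op}.

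Fix $\delta\in(0,\frac14)$ and an integer $m\ge\delta^{-3}$, and put $\lambda=(1-\delta)m$. Choose $\gamma$ with $\Pr(|Z_l|\ge\gamma/2)\le\delta$. Given a large amplitude $\beta$, let $q>m$ be the largest prime with $\gamma(mq)^m\le\beta$. By Bertrand's postulate, $m\log(q-1)\ge\log\beta-O_\delta(1)$. Suppose each user holds a message $W_i$ that is $0$ with probability $1-\lambda/n$ and otherwise uniform on $\{1,\dots,q-1\}$. In channel use $l$ the user sends
\begin{equation*}
c(W_i)=\gamma\sum_{k=1}^m(W_i^k\bmod q)(mq)^{k-1}\in[0,\beta],
\end{equation*}
plus any integer multiple of $\gamma(mq)^m$. Let $T$ be the integer nearest to $Y_l/\gamma$, reduced modulo $(mq)^m$. It does not depend on the added multiples.

Suppose at most $m$ messages are nonzero and $|Z_l|<\gamma/2$. Then the digits of $T$ in base $mq$ give the first $m$ power sums of the messages modulo $q$, and Newton's identities give the list of nonzero messages. Given $W_1\ne0$, this event has probability at least $1-2\delta$, by Chebyshev's inequality. Fano's inequality for lists gives
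\begin{align}
nI(W_1;T)&\ge\lambda\big[(1-2\delta)\log(q-1)-\log(2m)\big]\notag\\
&\ge(1-3\delta)\log\beta-O_\delta(1).\label{fano}
\end{align}

(1) The last $s-d$ channel uses: each carries only a message, with $\beta=\sqrt{nP/m}$. Its power is at most $P$.

(2) The first $d$ channel uses: if $K_n$ is below a large constant depending on $\delta$, they carry the uncoded scheme and no messages. Otherwise set
\begin{equation*}
\nu=B^2d+2,\quad p=\frac{9\nu}{K_n},\quad b_0=\sqrt{\frac{P}{4p\nu}},\quad\beta=\frac{b_0}{4m}.
\end{equation*}
Let $b$ be the largest multiple of $\gamma(mq)^m$ not exceeding $b_0$, so $b\ge b_0/2\ge1$. In use $l$, user $i$ sends $b\,\xi_{il}[U_{il}]+c(W_i)$. Here $\xi_{il}\sim\mathrm{Bernoulli}(p)$, and $[\cdot]$ is unbiased random rounding to an adjacent integer, so that $\E[U_{il}]^2\le\nu$. Since $np\ge1$, each of the two terms has power at most $P/4$, and their sum has power at most $P$. Both $\sum_ic(W_i)$ and $Z_l$ have root mean square at most $b$. Hence $\hat\theta_l=Y_l/(nbp)$ has root mean square error at most
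\begin{equation*}
\sqrt{\frac{\nu}{np}}+\frac2{np}\le3\sqrt{\frac\nu{np}}=\sqrt{\frac{K_n}n}.
\end{equation*}
The bounds on power and error use only that a message is nonzero with probability at most $m/n$.

It remains to make the messages functions of the data. Let all messages of user $i$ be step functions of the fractional part of $U_{i1}/\varepsilon$. Choose these functions so that a uniform fractional part makes the messages independent across channel uses, with the laws above. In that case the terms (\ref{fano}) add up over the uses. For fixed $n$, the fractional part tends to uniform in total variation as $\varepsilon\to0$, uniformly in $\theta$. Mutual information on finite alphabets is continuous, so for small $\varepsilon$ we get $nI_\theta(Y;U_1)\ge(1-3\delta)L_n-O_\delta(1)$ for all $\theta$. Now let $\delta\to0$ slowly.
\end{IEEEproof}

\section{Efficient Estimation: The Exact Leakage}
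For $s=d$ and bounded $K$, Theorem~\ref{thm:bound} leaves the constant open. In this section we fix $s=d$ and an efficient sequence of schemes. We first determine the form of the encoder and then its leakage.

We need two standard facts. Let $\vartheta$ have a smooth density $\rho$, supported in $\Theta$, with finite Fisher information. Integration by parts, as in the van Trees inequality \cite{gill}, gives
\begin{equation*}
\E\big\langle\hat\theta-\vartheta,\;n(\bar U-\vartheta)+\nabla\log\rho(\vartheta)\big\rangle=d.
\end{equation*}
The term containing $\rho$ is $O(\sqrt R)$. Expanding the square, we get
\begin{equation}\label{vt}
n\E\|\hat\theta-\bar U\|^2\le dK+d-2d+o(1)\to0 .
\end{equation}
Next, a law with mean $\mu$ has relative entropy at least $\frac12\|\mu-a\|^2$ with respect to $p_a$. Since $\E_a[U_1|Y]=\E_a[\bar U|Y]$, we obtain a form of the bound in \cite{barnes}:
\begin{equation}\label{fisher}
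nI_a(Y;U_1)\ge\tfrac12\big(d-n\E_a\|\bar U-\E_a[\bar U|Y]\|^2\big).
\end{equation}

\subsection{Efficient Encoders Are Asymptotically Affine}
\begin{proposition}\label{prop:affine}
There are invertible matrices $\Lambda$ and vectors $\tau$, depending on $n$, with $\|\Lambda^{-1}\|=O(1)$ and $\|\Lambda\|+\|\tau\|=o(\sqrt n)$, such that
\begin{equation*}
\Delta_i=\Lambda X_i+\tau-U_i
\end{equation*}
tends to $0$ in probability, uniformly over $\Theta$.
\end{proposition}

\begin{IEEEproof}
After projecting onto $\Theta$, we may assume that $\hat\theta$ is bounded. Put $\Xi=\sqrt n(\hat\theta-\bar U)$. By (\ref{vt}) there are $\theta_n\in\Theta$ with $\varepsilon^2=\E_{\theta_n}\|\Xi\|^2\to0$. Working under $\theta_n$, define $\Psi_0(Z)=\sqrt n\,\E[\Xi|Z]$ and
\begin{equation*}
\Psi(x)=n\E\,\hat\theta(x+X_2+\dots+X_n)-(n-1)\theta_n .
\end{equation*}
Then $\E\|\Psi_0(Z)\|^2\le n\varepsilon^2$. The $n$ vectors $\E[\Xi|Z,U_i,X_i]-\E[\Xi|Z]$ are projections of $\Xi$ onto mutually orthogonal subspaces, and they have equal norms. Therefore
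\begin{equation*}
\E\|\Psi(X_1+Z)-U_1-\Psi_0(Z)\|^2\le\varepsilon^2 .
\end{equation*}
Fix a large $b$. Call $(u,x)$ \emph{good} if $\|u\|,\|x\|\le b$ and $\E\|\Psi(x+Z)-u-\Psi_0(Z)\|^2\le\varepsilon$. By Markov's inequality, $(U_1,X_1)$ is good with probability at least $1-\varepsilon-O(b^{-2})$.

Let $\bar\Psi$ be the convolution of $\Psi$ with a fixed smooth density of compact support. The density of $Z$ is bounded below on bounded sets. So for any good $(u,x)$ and $(u',x')$, with differences $F=u-u'$ and $D=x-x'$, and for all $\|y\|\le2(d+1)b$,
\begin{gather}
\bar\Psi(y+D)-\bar\Psi(y)=F+O_b(\sqrt\varepsilon),\label{cocycle}\\
\|\nabla\bar\Psi(y)\|=O_b(1+\sqrt n\,\varepsilon).\label{grad}
\end{gather}
Let the vectors $D$ span a space of dimension $k$. Choose differences $(F_j,D_j)$, $j\le k$, such that the parallelepiped on $D_1,\dots,D_k$ has at least half the supremal volume. By Cramer's rule, every $D$ equals $\sum_ja_jD_j$ with $|a_j|\le2$. With $T_0,\dots,T_k$ independent and uniform on $[0,1]$, average the Jacobian in two ways:
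\begin{align*}
\Lambda&=\E\nabla\bar\Psi\big(\textstyle\sum_{j\ge1}T_jD_j\big),\\
\Lambda_D&=\E\nabla\bar\Psi\big(T_0D+\textstyle\sum_{j\ge1}T_jD_j\big).
\end{align*}
Integrate first over $T_j$ or $T_0$ and use (\ref{cocycle}). Up to $O_b(\sqrt\varepsilon)$, both $\Lambda D_j$ and $\Lambda_DD_j$ equal $F_j$, and $\Lambda_DD$ equals $F$. Hence
\begin{equation*}
F=\textstyle\sum_ja_jF_j+O_b(\sqrt\varepsilon)=\Lambda D+O_b(\sqrt\varepsilon).
\end{equation*}
Fix a good $(u_0,x_0)$ and put $\tau=u_0-\Lambda x_0$. Then $\Delta_1=O_b(\sqrt\varepsilon)$ whenever $(U_1,X_1)$ is good. Letting $b\to\infty$ slowly, we get $\Delta_1\to0$ in probability, and (\ref{grad}) gives $\|\Lambda\|+\|\tau\|=o(\sqrt n)$. The convergence is uniform over $a\in\Theta$ because $p_a/p_{\theta_n}$ is bounded in $L^2(p_{\theta_n})$.

Finally, suppose $\|\Lambda^Tt_n\|\to0$ along a subsequence, for unit vectors $t_n$. The power constraint gives $\langle t_n,\Lambda(X_1-X_2)\rangle\to0$ in probability. This is impossible, since $\langle t_n,U_1-U_2\rangle\sim\mathcal N(0,2)$. So the square matrix $\Lambda$ has a bounded inverse.
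\end{IEEEproof}

\subsection{The Leakage of Efficient Schemes}
Proposition~\ref{prop:affine} does not settle the leakage, because it says nothing about rare signals. These are exactly the signals that leak in Theorem~\ref{thm:attack}. We now show that there is no room for them.

\begin{theorem}\label{thm:exact}
If $s=d$, then for every efficient sequence of schemes and every $\theta$ in the interior of $\Theta$,
\begin{equation*}
\lim_{n\to\infty}nI_\theta(Y;U_1)=\frac d2 .
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Take $r$ as in Theorem~\ref{thm:bound}. Let $\vartheta=\theta+V$, where $\|V\|\le r$ and $V$ has a smooth symmetric density with finite Fisher information. Put
\begin{equation*}
\tilde X_i=\Lambda X_i+\tau=U_i+\Delta_i,\qquad\tilde Y=\tfrac1n\Lambda Y+\tau .
\end{equation*}
Note that $\sup_{a\in\Theta}\E_a\|\tilde X_1\|^2=o(n)$. From here on we add the constant $\log|\det(\Lambda/\sqrt n)|$ to $H_a$ and $\underline H_v$. This does not affect Lemma~\ref{lem:point}, and it makes $H_a(n)$ the entropy of $\sqrt n\,\tilde Y$ under $a$. With $h_0=\frac d2\log(2\pi e)$, inequality (\ref{budget}) becomes
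\begin{equation}\label{budget2}
\E H_\vartheta(n)\le h(\tilde Y)-h(\vartheta)+h_0+o(1).
\end{equation}

(1) \emph{Lower bounds on entropy.} We use a local limit theorem.

\begin{lemma}\label{lem:llt}
Let $\zeta_n$ converge in law to a vector that has a density and covariance $\Sigma$, and let $\|\zeta_n\|^2$ be uniformly integrable. Let $\zeta_{n,i}$ be independent copies of $\zeta_n$. If $k/n\to t>0$, then
\begin{equation*}
G_k=\frac1{\sqrt n}\Big(\Lambda Z+\sum_{i\le k}(\zeta_{n,i}-\E\zeta_n)\Big)
\end{equation*}
converges to $\mathcal N(0,t\Sigma)$ in total variation and in entropy.
\end{lemma}

Choose $\eta\to0$ with $\sup_a\Pr_a(\|\Delta_1\|>\eta)\le\eta$. Call user $i$ \emph{regular} if $\|\Delta_i\|\le\eta$. Lemma~\ref{lem:llt} applies to $\tilde X_1$ conditioned on being regular, whether $U_1\sim p_a$ or $U_1\sim q_v$. By passing to convergent subsequences, it applies uniformly in $a$ and $v$.

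Condition on which users are regular and on the signals of the others. What remains is a translate of $G_N$, where $N$ is the number of regular users. This binomial variable is within $n^{2/3}$ of its mean except with probability $O(n^{-1/3})$. The exception is negligible, since for all $k\le n$ we have $-O(\log n)\le h(\Lambda Z/\sqrt n)\le h(G_k)\le O(1)$. Writing $\Sigma_v$ for the covariance of $q_v$, we obtain, for $k/n\to t\in(0,1]$,
\begin{align}
H_a(n)&\ge h_0-o(1),\label{lb1}\\
\underline H_v(k)&\ge h_0+\tfrac12\log\det(tw_v\Sigma_v)-o(1).\label{lb2}
\end{align}

To account for the rare signals, let $M_a=nA(\tilde X_1/\sqrt n)$ under $a$. Condition as above on the first $\lfloor n/2\rfloor$ users only, and let $S$ be the sum of $\tilde X_i/\sqrt n$ over the rest. Let $G$ be an independent standard Gaussian vector. For $n/4\le k\le n$, inequality (\ref{sub}) and Lemma~\ref{lem:llt} give
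\begin{align*}
h(G_k+S)&\ge h(G_k+G+S)-h(G_k+G)+h(G_k)\\
&\ge h(G+S)-O(1).
\end{align*}
Apply Lemma~\ref{lem:lo} to $G+S$. Since $M_a\preceq nI$, the event $N<n/4$ is again negligible, and uniformly in $a$,
\begin{equation}\label{lb3}
H_a(n)\ge\tfrac12\log\det(I+M_a)-O(1).
\end{equation}

(2) \emph{A matching upper bound.} Let $\bar\Delta(a)=\E_a\Delta_1$. The following lemma is a sharper form of Lemma~\ref{lem:mean}.

\begin{lemma}\label{lem:mean2}
There is a sequence $\varepsilon_n\to0$ such that $\Cov(\bar\Delta(\vartheta))\preceq\varepsilon_n(I+M_a)$ whenever $\|a-\theta\|\le r$.
\end{lemma}

Given $\vartheta$, the vector $\tilde Y$ has mean $\vartheta+\bar\Delta(\vartheta)$ and covariance $o(1)$. Hence $\Cov(\tilde Y)\preceq O(1)(I+\varepsilon_nM_a)$. For each $n$, choose $a$ with $\|a-\theta\|\le r$ and $H_a(n)\le\E H_\vartheta(n)$. Then (\ref{budget2}) and (\ref{lb3}) give
\begin{equation*}
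\log\det(I+M_a)\le\log\det(I+\varepsilon_nM_a)+O(1).
\end{equation*}
Thus $\frac{1+x}{1+\varepsilon_nx}$ is bounded for each eigenvalue $x$ of $M_a$, and so $\|M_a\|=O(1)$. Lemma~\ref{lem:mean2} now shows that $\tilde Y-\E\bar\Delta(\vartheta)\to\vartheta$ in $L^2$. Relative entropy with respect to $\mathcal N(0,I)$ is lower semicontinuous, so $\limsup h(\tilde Y)\le h(\vartheta)$. By (\ref{budget2}),
\begin{equation}\label{ub}
\E H_\vartheta(n)\le h_0+o(1).
\end{equation}

(3) \emph{The leakage is at most $(1+o(1))\frac d{2n}$.} By (\ref{vt}) and (\ref{fisher}), $n\E J_\vartheta\ge\frac d2-o(1)$. Insert this, (\ref{lb2}) and (\ref{ub}) into Lemma~\ref{lem:point}, with $j=\lfloor\delta n\rfloor$ and $0<\delta<\frac12$:
\begin{align*}
&\delta\big(e^{-r^2}\limsup nJ_\theta+\tfrac d2\big)\\
&\qquad\le-\tfrac d2\log(1-2\delta)-\tfrac12\E\log\det(w_V\Sigma_V).
\end{align*}
We have $w_v\Sigma_v\to I$ as $v\to0$. Letting $r\to0$ and then $\delta\to0$ gives $\limsup nJ_\theta\le d-\frac d2=\frac d2$.

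(4) \emph{The leakage is at least $(1-o(1))\frac d{2n}$.} The agreement of (\ref{lb1}) and (\ref{ub}) has the following consequence.

\begin{lemma}\label{lem:rare}
$\E_\theta\min(n,\|\Delta_1\|^2)\to0$.
\end{lemma}

So under $\theta$, with probability tending to $1$, no $\|\Delta_i\|^2$ exceeds $n$. Also the covariance of $n^{-1/2}\sum_i\Delta_i\one\{\|\Delta_i\|^2\le n\}$ tends to $0$, as does that of $\Lambda Z/\sqrt n$. Hence $\sqrt n(\tilde Y-c_n-\bar U)\to0$ in probability, for some constant vectors $c_n$. Now $\sqrt n(\bar U-\theta)$ is standard Gaussian. Estimating it by $\sqrt n(\tilde Y-c_n-\theta)$, clipped at an arbitrarily large constant, shows that $n\E_\theta\|\bar U-\E_\theta[\bar U|Y]\|^2\to0$. Inequality (\ref{fisher}) completes the proof.
\end{IEEEproof}

Table~\ref{tab} compares our results with the capacity bound (\ref{cap}). The last two rows combine (\ref{main2}) with Theorem~\ref{thm:attack}.

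\begin{table}[h]
\centering
\caption{Leading term of the largest leakage at an interior parameter.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
schemes&capacity bound&this work\\\hline
$s=d$, efficient&$\frac{d\log n}{2n}$&$\frac d{2n}$\\\hline
$s=d$, order-optimal&$\frac{d\log n}{2n}$&$O(\frac1n)$\\\hline
$s>d$, efficient&$\frac{s\log n}{2n}$&$\frac{(s-d)\log n}{2n}$\\\hline
$s\ge d$, $R=O(n^{-\alpha})$, $0\le\alpha<1$&$\frac{s\log n}{2n}$&$\frac{(s-\alpha d)\log n}{2n}$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
When the number of channel uses equals the dimension, the privacy found in \cite{zhan} is shared by every efficient scheme, with the same leading constant. A guarantee on the error over $\Theta$ is then also a guarantee on the leakage, whoever designed the encoder. Spare channel uses and slack in the error can both be converted into leakage, at the rate given by $L$. Our results concern a common encoder and interior parameters, and they do not address the conditional mutual information metric of \cite{zhan}. Inequality (\ref{main1}) holds for all $n,d,s$ and $P$, but we do not know how fast $d$ may grow in Theorem~\ref{thm:exact}.

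\appendices
\section{Proof of Lemma~\ref{lem:lo}}
Following Ball \cite{ball}, we combine Fourier inversion with the geometric Brascamp--Lieb inequality. The latter states that if unit vectors $v_j\in\R^s$ and weights $c_j>0$ satisfy $\sum_jc_jv_jv_j^T=I$, then for integrable $g_j\ge0$,
\begin{equation*}
\int\prod_jg_j(\langle y,v_j\rangle)^{c_j}dy\le\prod_j\Big(\int g_j\Big)^{c_j}.
\end{equation*}
The characteristic function of $X$ has squared modulus $\E\cos\langle t,D\rangle$. So the density of $Z+\sum_iX_i$ is at most
\begin{equation}\label{fourier}
\frac1{(2\pi)^s}\int\exp\Big(-\frac k2\E(1-\cos\langle t,D\rangle)-\frac{\|t\|^2}2\Big)dt .
\end{equation}
It suffices to bound (\ref{fourier}) by $(6s)^{s/2}(\det Q)^{-1/2}$, where $Q=I+kA(X)$. Both quantities are weakly continuous in the law of $D$. We may thus assume that $D$ takes finitely many nonzero values $b_j$, with probabilities $\pi_j$. Put
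\begin{gather*}
\beta_j=\sqrt{1+\|b_j\|^2},\quad u_j=b_j/\beta_j,\quad\ell_j=u_j^TQ^{-1}u_j,\\
c_j=k\pi_j\ell_j,\quad v_j=Q^{-1/2}u_j/\sqrt{\ell_j}.
\end{gather*}
For the coordinate vectors $\mathbf e_i$, put $c_i'=\mathbf e_i^TQ^{-1}\mathbf e_i$ and $v_i'=Q^{-1/2}\mathbf e_i/\sqrt{c_i'}$. Then $\sum c_jv_jv_j^T+\sum c_i'v_i'v_i'^T=I$, and the weights add up to $s$. In particular,
\begin{equation*}
\frac{\|t\|^2}2\ge\frac{\|t\|^2}4+\frac1{4s}\sum_jc_j\langle t,u_j\rangle^2 .
\end{equation*}
With $y=Q^{1/2}t$, the integrand in (\ref{fourier}) is therefore at most $\prod_jg_j(\langle y,v_j\rangle)^{c_j}\prod_ig(\langle y,v_i'\rangle)^{c_i'}$, where $g(x)=e^{-x^2/4}$ and
\begin{equation*}
g_j\big(z/\sqrt{\ell_j}\big)=\exp\Big(-\frac{1-\cos\beta_jz}{2\ell_j}\Big)\,e^{-z^2/(4s)}.
\end{equation*}
Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, the first factor has integral at most $\pi\sqrt{\pi\ell_j}/\beta_j$ over a period. The maxima of the second factor over the periods add up to at most $2+\beta_j\sqrt{s/\pi}$. Hence $\int g_j\le2\pi^{3/2}+\pi\sqrt s\le15\sqrt s$, and also $\int g\le15\sqrt s$. So (\ref{fourier}) is at most $(15\sqrt s/(2\pi))^s(\det Q)^{-1/2}$, and $(15/(2\pi))^2<6$.

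\section{Proof of Lemma~\ref{lem:mean}}
We use the identity
\begin{equation}\label{square}
p_a^2/p_b=e^{\|a-b\|^2}p_{2a-b}.
\end{equation}
If $a$ and $b$ are within $r$ of $\theta$, then $2a-b\in\Theta$ and the constant factor is at most $e^{1/4}$. Consequently,
\begin{equation*}
p_a^2/q_v\le e^{1/4}(p_{2a-\theta-v}+p_{2a-\theta+v}).
\end{equation*}
Let $U,U'\sim q_v$ be independent and $D=f(U)-f(U')$. For $a,a'$ within $r$ of $\theta$, put $\ell=p_a(U)p_{a'}(U')/(q_v(U)q_v(U'))$. Then $m(a)-m(a')=\E[D\ell]$. By the Cauchy--Schwarz inequality and the power constraint,
\begin{align*}
\langle t,m(a)-m(a')\rangle^2&\le t^TA_vt\cdot\E[(1+\|D\|^2)\ell^2]\\
&\le4e^{1/2}(1+4sP)\,t^TA_vt .
\end{align*}
The variance of $\langle t,m(\vartheta)\rangle$ is half the mean of the left side when $a,a'$ are independent copies of $\vartheta$. Since $2e^{1/2}<4$, the lemma follows.

\section{Proof of Lemma~\ref{lem:point}}
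Fix $v$ and write $p_\pm=p_{\theta\pm v}$. Let $(N,W)$ be the count and the sum in the definition of $\underline H_v(n-2j)$. For a vector $S$ independent of them, put
\begin{equation*}
\Phi(S)=h(W+S|N)-h(W|N)=I(S;W+S,N).
\end{equation*}
Let $S_i$ and $S_i^\pm$ be independent sums of $i$ signals under $p_\theta$ and $p_\pm$. Since $\sqrt{p_+p_-}=e^{-\|v\|^2/2}p_\theta$, each of $p_\theta,p_+,p_-$ is at least $w_vq_v$. Under each of these laws, the output of $n-2j$ users can thus be written as $W+W'$, with $W'$ independent of $W$ given $N$. It follows that
\begin{align}
\Phi(S_i)&\ge I(S_i;W+W'+S_i)\ge iJ_\theta\quad(i\le2j),\label{p1}\\
\Phi(S_j^\pm)&\le H_{\theta\pm v}(n-j)-\underline H_v(n-2j)\notag\\
&\le H_{\theta\pm v}(n)-jJ_{\theta\pm v}-\underline H_v(n-2j),\label{p2}
\end{align}
where the last step in each case is (\ref{conc}).

The sum of two signals does not depend on their order, and
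\begin{equation*}
\tfrac12(p_+\otimes p_-+p_-\otimes p_+)\ge e^{-\|v\|^2}p_\theta\otimes p_\theta
\end{equation*}
by the inequality of arithmetic and geometric means. So the law of $S_1^++S_1^-$ is a mixture that gives weight $e^{-\|v\|^2}$ to the law of $S_2$. Split $S_j^++S_j^-$ into $j$ such pairs, condition on the mixture labels, and drop the pairs from the other component. Together with (\ref{p1}) and (\ref{sub}), this gives
\begin{equation*}
2je^{-\|v\|^2}J_\theta\le\Phi(S_j^++S_j^-)\le\Phi(S_j^+)+\Phi(S_j^-).
\end{equation*}
Now apply (\ref{p2}) and average over the symmetric vector $V$.

\section{Proof of Lemma~\ref{lem:near}}
Let $p^\circ$ be $p_\theta$ conditioned on $\|U-\theta\|\le\log n$. For large $n$, the excluded event has probability at most $n^{-2}$, and $p_{\theta+v}\ge(1-3/\log n)p^\circ$. Let $H^\circ(k)$ be the output entropy of $k$ users with samples from $p^\circ$. It is positive, concave, and $O(\log n)$ for $k\le n$. Conditioning on the mixture labels gives, with $N\sim\Bin(n,1-3/\log n)$,
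\begin{equation*}
H_{\theta+v}(n)\ge\E H^\circ(N)\ge\frac{\E N}nH^\circ(n)\ge H^\circ(n)-O(1).
\end{equation*}
Under $\theta$, let $\varepsilon\le1/n$ be the probability that some sample is excluded. Conditioning on whether this happens gives
\begin{equation*}
H_\theta(n)\le\log2+H^\circ(n)+\frac{\varepsilon s}2\log\frac{2\pi e(1+nP)}{\varepsilon},
\end{equation*}
and the last term is $O(1)$.

\section{Proof of Lemma~\ref{lem:llt}}
Let $\chi$ be the characteristic function of $\zeta_n-\E\zeta_n$. The characteristic function of $G_k$ at $\sqrt n\,y$ is $\chi(y)^ke^{-\|\Lambda^Ty\|^2/2}$. By Lindeberg's theorem and $\|\Lambda\|=o(\sqrt n)$, $G_k$ converges in law to $\mathcal N(0,t\Sigma)$. We show that its characteristic function converges in $L^1$.

There are $c,\delta>0$ such that $|\chi(y)|\le e^{-c\|y\|^2}$ for $\|y\|\le\delta$ and large $n$. On this region dominated convergence applies. On $\delta\le\|y\|\le T$, with $T$ fixed, $|\chi|$ stays away from $1$ because the limit of $\zeta_n$ has a density. This region contributes an exponentially small amount.

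For $\|y\|>T$, take an even $k'\in\{k-1,k\}$. Then $|\chi|^{k'}$ is the characteristic function of some vector $S$. Let $\varphi$ be the convolution of the indicator of $\{\|y\|\le\delta/2\}$ with itself. Its Fourier transform $\hat\varphi$ is nonnegative, so for every $y_0$,
\begin{equation*}
\int|\chi(y_0+y)|^{k'}\varphi(y)dy\le\E\hat\varphi(S)=\int|\chi|^{k'}\varphi .
\end{equation*}
The right side is $O(n^{-d/2})$. Hence $n^{d/2}|\chi|^k$ has uniformly bounded integral over all balls of radius $\delta/2$. Since $\|\Lambda^{-1}\|=O(1)$, the Gaussian factor makes the contribution of $\|y\|>T$ tend to $0$ as $T\to\infty$, uniformly in large $n$.

The densities $g_n$ of $G_k$ therefore converge uniformly, and hence in total variation. They are bounded by a constant $C$, and Fatou's lemma applied to $g_n\log(C/g_n)$ gives the lower limit of the entropy. Convergence of the covariance gives the upper limit.

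\section{Proof of Lemma~\ref{lem:mean2}}
Let $a,a',a''$ be within $r$ of $\theta$, and draw users $1$ and $2$ from $p_a$. With $\ell=p_{a'}(U_1)p_{a''}(U_2)/(p_a(U_1)p_a(U_2))$, we have
\begin{equation*}
\bar\Delta(a')-\bar\Delta(a'')=\E[(\Delta_1-\Delta_2)\ell].
\end{equation*}
Let $\mathcal B$ be the event that at least one of the two users is not regular. Its complement contributes at most $2\eta$ in norm. On $\mathcal B$, write $\Delta_1-\Delta_2=D-(U_1-U_2)$ with $D=\tilde X_1-\tilde X_2$. The term $U_1-U_2$ contributes $O(\sqrt\eta)$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\langle t,\E[D\ell\one_{\mathcal B}]\rangle^2\le t^TM_at\cdot\E\big[(1+\|D\|^2/n)\ell^2\one_{\mathcal B}\big].
\end{equation*}
By (\ref{square}), the last factor is at most
\begin{equation*}
e^{1/2}\Big(2\eta+\frac4n\sup_{b\in\Theta}\E_b\|\tilde X_1\|^2\Big)=o(1).
\end{equation*}
Now let $a',a''$ be independent copies of $\vartheta$ and average.

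\section{Proof of Lemma~\ref{lem:rare}}
By (\ref{lb1}), (\ref{ub}) and the symmetry of $V$, there are $v_n$ with $\|v_n\|\le r$ such that $H_{\theta+v_n}(n)$ and $H_{\theta-v_n}(n)$ both tend to $h_0$. Since $p_\theta\le p_{\theta+v_n}+p_{\theta-v_n}$, it suffices to prove the claim under $a=\theta\pm v_n$.

Let $c=O(1)$ be the mean of $\tilde X_1$ given that user $1$ is regular. Put $\omega_i=0$ for regular users and $\omega_i=(\tilde X_i-c)/\sqrt n$ for the others. Let $T=\sum_i\omega_i$, and let $N$ count the regular users. Then $\sqrt n(\tilde Y-c)=G_N+T$, where the two terms are independent given $N$. By Lemma~\ref{lem:llt},
\begin{equation*}
I(N,T;\,G_N+T)=H_a(n)-h(G_N|N)\to0 .
\end{equation*}
By Pinsker's inequality and Lemma~\ref{lem:llt} again, the expected total variation distance between $\mathcal N(T,I)$ and the unconditional law of $G_N+T$ tends to $0$. Hence $T-T'\to0$ in probability, where $T'$ is an independent copy of $T$.

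The characteristic function of $T-T'$ is at most $\exp(-n\E(1-\cos\langle t,\omega_1-\omega_2\rangle))$. It tends to $1$ uniformly on $\|t\|\le1$. Averaging the exponent over this ball gives $n\E\min(1,\|\omega_1-\omega_2\|^2)\to0$. As $\omega_2=0$ with probability at least $1-\eta$, we get $n\E\min(1,\|\omega_1\|^2)\to0$. Finally,
\begin{align*}
\min(n,\|\Delta_1\|^2)\le{}&\eta^2+2n\min(1,\|\omega_1\|^2)\\
&+2\|U_1-c\|^2\one\{\|\Delta_1\|>\eta\},
\end{align*}
and the expectation of each term tends to $0$.
\end{document}
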